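# How Many Pooled Base Models Does Multiply Robust Estimation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiply robust estimation trains a few base models, each on the pooled data of a subset of segments, and fits a linear combination of them in every segment. We ask how many base models are needed for this stage to match the best shared representation of dimension $k$. For squared loss and $N$ equally sized segments with a common training feature distribution, we determine the worst-case answer up to universal constants. Relative error $\varepsilon\ge0$ takes

$$\Theta\left(k\sqrt{\frac{\log u}{\log\log u}}\right)\ \text{base models},\qquad u=16+\min\{1/\varepsilon,\ N/k\}.$$

Equivalently, this many subset sums of the columns of a matrix are sufficient, and sometimes necessary, for their span to compete with its best rank-$k$ approximation. Column selection and random sketching give $O(k/\varepsilon)$. We also find the exact order when segments may carry bounded integer weights, show that hierarchical clustering cannot attain the optimal order, and derive a finite-sample risk bound.

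## 1 Introduction

A model that serves many segments of a population, such as countries or device types, has to share information between them. Wilkins-Reeves et al. (2024) do this with a procedure that needs only an off-the-shelf learner. They choose subsets $\mathcal S_1,\dots,\mathcal S_M$ of the segments and train one base model on the pooled data of each subset. Stage 1 fits a linear combination of the base models in each segment. Stage 2 refines this combination using importance weights.

Their generalization bound depends on the distance from a segment's target function to the stage 1 combination. The base models are taken as given, so this distance is left uncontrolled. A natural benchmark is the best $k$-dimensional space of shared functions. That space is spanned by real linear combinations of the segment functions, whereas pooling can only include or exclude a segment. We ask what this restriction costs when the subsets are chosen as well as possible.

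Our contributions are the following.

- We construct $O(k\sqrt{\log u/\log\log u})$ overlapping pools whose stage 1 error is at most $1+\varepsilon$ times the optimal rank-$k$ error. The case $\varepsilon=0$ is included.
- We prove a matching lower bound for all $k$, $N$ and $\varepsilon$.
- We extend both bounds to integer segment weights at most $B$. Weights of size $(\log u)^{O(1)}$ save only a constant factor.
- We show that disjoint or nested pools need $\Omega(k\sqrt{\log u})$ base models.
- With noisy data on a common design, we show that pooled least squares followed by stage 1 attains the rate of reduced-rank regression, up to the factor $\sqrt{\log u/\log\log u}$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the construction, Section 5 states the results, and Section 6 lists open questions. All proofs are in the appendices.

## 2 Related Work

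Three lines of work are relevant.

**Spans of cluster means.** Dhillon and Modha (2001) project data onto the span of cluster centroids and observe empirically that the error is close to that of the truncated SVD. Ubaru and Saad (2019) merge nearly parallel columns and prove additive error bounds. Both group similar vectors, as does the hierarchical clustering of Wilkins-Reeves et al. (2024).

**Selection, sketching and quantization.** The closest result is due to Guruswami and Sinop (2012). The span of $\lceil k/\varepsilon\rceil+k-1$ suitable columns has squared error at most $1+\varepsilon$ times the rank-$k$ optimum, and this is asymptotically tight. It settles our question for pools consisting of one segment. Like them, we project onto the whole span. Random sign sketches also achieve $O(k/\varepsilon)$ (Clarkson and Woodruff, 2009), and a sign vector is a difference of two pools.

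An elementary alternative is to round the singular vectors randomly and spend one pool per binary digit, which gives $O(k\log(k/\varepsilon))$ for small $\varepsilon$. Principal components with integer or low-precision entries are studied by Vines (2000) and Dasgupta et al. (2025). We know of no earlier lower bound beyond $k$ for arbitrary pools.

**Subset sums at many scales.** A lemma of Goemans says that a geometrically decreasing positive sequence of signed subset sums of $M$ numbers has length $O(M\log M)$. Goldmann showed that this order is attained (see Radzik, 1998; Goemans et al., 2017). Our Lemma B.3 is an analogue of Goemans's lemma for vector quantization. Our Lemma A.2 uses characters of the cube ordered by degree, an idea from Håstad (1994) and Alon and Vũ (1997).

## 3 Problem Formulation

**Segments.** There are $N$ segments with sizes $\pi_s$, normalized so that $\min_s\pi_s=1$. Put $\omega=\max_s\pi_s$ and $D=\operatorname{diag}(\pi)$. We use squared loss and assume that the training features have the same distribution $\mu$ in every segment. The regression functions $f_1,\dots,f_N\in L^2(\mu)$ are arbitrary. In an orthonormal basis they form the columns of a matrix $F$.

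**Pools and base models.** For an integer $B\ge1$, a *$B$-pool* is a nonzero vector $x\in\{0,\dots,B\}^N$. Training on $x_s$ copies of each segment $s$ gives the population base model

$$h_x=\frac{\sum_s x_s\pi_sf_s}{\sum_s x_s\pi_s}.$$

The case $B=1$ is ordinary pooling over a subset. The *pool space* of a family of pools is $\mathcal U=\operatorname{span}\{Dx\}\subseteq\mathbb R^N$, so the base models span $F\mathcal U$.

**Stage 1 error.** With unconstrained coefficients, the total excess training risk of stage 1 is

$$\mathcal E_F(\mathcal U)=\sum_s\operatorname{dist}(f_s,F\mathcal U)^2 .$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $F^\top F$. The best $k$-dimensional representation has error $\tau_k(F)=\sum_{j>k}\lambda_j$. Under local covariate shift with importance weights at most $\eta$, the total excess test risk is at most $\eta\,\mathcal E_F(\mathcal U)$.

A toy example shows why the choice of pools matters. Let the segments come in twins $ie_1\pm\delta e_2$, for $i=1,\dots,N/2$, with equal sizes and small $\delta$. Any clustering that keeps twins together produces base models on a single line. Its error is $N\delta^2$ even with $N/2$ clusters, although $\tau_2=0$.

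**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive universal constants, and $1/0=\infty$.

## 4 Multiscale Pooling

The construction works in rounds, each of which halves the rank still to be matched. Appendix A specifies the parameters.

> **Algorithm 1: Multiscale Pooling**
>
> **Inputs:** $F$, segment sizes, target rank $k$, accuracy, weight bound $B$.
>
> While $k\ge1$:
>
> 1. If $N\le2k$, add all singleton pools and stop. Otherwise compute the top $2k$ right singular vectors $V$ of $F$.
> 2. Sort the rows of $V$ by magnitude into $H$ levels and a remainder of very small rows.
> 3. Take an SVD within each level. Call its rank-one terms *atoms*.
> 4. Sample $O(k\sqrt H)$ atoms to estimate $V$. Add the $O(k\sqrt H)$ atoms that capture the most of $F(I-VV^\top)$.
> 5. Encode these atoms with $O(k\sqrt H)$ pools, and the remainder with $O(k)$ pools.
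> 6. Project the columns of $F$ off the new base models and replace $k$ by $\lfloor k/2\rfloor$.
>
> **Output:** All pools constructed.

### 4.1 Choosing the Atoms

There may be $2kH$ atoms, so sampling only $O(k\sqrt H)$ of them gives a noisy estimate of $V$. However, an atom contributes much harmful variance only if it is aligned with the tail $F(I-VV^\top)$. Including such an atom removes tail error that the benchmark has to pay. Step 4 balances these two effects, and this is the source of the square root.

### 4.2 Sharing Digits Between Levels

Writing an integer vector with entries at most $q$ in binary takes about $\log q$ pools. Lemma A.2 encodes $q^2/2$ such vectors, from different levels, with only $2q^2$ pools in total. Each vector is reproduced exactly on its own level, with some leakage onto levels of larger magnitude. Those levels contain so few segments that the leakage is negligible. A level can therefore span a ratio polynomial in $H$, which gives $H\asymp\log u/\log\log u$.

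### 4.3 Computational Complexity

There are at most $1+\log_2k$ rounds. Each consists of SVDs, rounding, and random draws that succeed with constant probability and can be checked. The expected number of arithmetic operations and SVD calls is polynomial in the size of $F$ and $\log(2\omega B)$.

## 5 Theoretical Analysis

For $t\ge16$ define

$$\varphi_B(t)=\sqrt{1+\frac{\log t}{\log(B\log t)}} .$$

**Theorem 5.1 (Optimal Number of Base Models).** *Let $1\le k\le N$, $\varepsilon\ge0$, $B\ge1$ and $u=16+\min\{1/\varepsilon,N/k\}$.*

*(a) For every $F$ and all segment sizes, some family of at most $Ck\,\varphi_B(\omega u)$ $B$-pools satisfies*

$$\mathcal E_F(\mathcal U)\le(1+\varepsilon)\,\tau_k(F).\tag{1}$$

*(b) For equal segment sizes, there is an $F$ for which every family satisfying (1) has at least $ck\,\varphi_B(u)$ $B$-pools.*

**Proposition 5.2 (Hierarchical Clusters).** *For the same $k,N,\varepsilon$ and equal sizes, there is an $F$ for which every family of pairwise disjoint or nested subsets satisfying (1) has at least $ck\sqrt{\log u}$ members.*

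This covers any choice of nodes from any dendrogram, including the pool of all segments. We next allow the segment functions to be unknown.

**Assumption 5.3 (Common Design).** Every segment is observed at the same $n$ points, whose empirical distribution is $\mu$, with independent $N(0,\sigma^2)$ noise. All $f_s$ lie in a known $p$-dimensional subspace $\mathcal F\subseteq L^2(\mu)$. Base models are least squares fits in $\mathcal F$.

**Corollary 5.4 (Risk Bound for Stage 1).** *Under Assumption 5.3, let $\varphi=\varphi_1(16+N/k)$. One can choose at most $Ck\varphi$ subsets from the data so that, for every $\delta\in(0,1)$, the stage 1 least squares estimators satisfy*

$$\frac1N\sum_s\|\widehat f_s-f_s\|_{L^2(\mu)}^2\le\frac{2\tau_k(F)}N+C\varphi\,\frac{\sigma^2k\,(N+p+\log(1/\delta))}{nN}$$

*with probability at least $1-\delta$. Under local covariate shift with weights at most $\eta$ relative to $\mu$, the average excess test risk is at most $\eta$ times this bound.*

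**Remark 5.5 (Comparison with reduced-rank regression).** Apart from $\varphi$, this is the rate of reduced-rank regression (Bunea et al., 2011). The proof uses Theorem 5.1 with $\varepsilon=0$. With a constant $\varepsilon$, the same argument would leave a term of order $\sigma^2p/n$, which is the cost of fitting every segment separately.

**Remark 5.6 (The value of weights).** If $B\le(\log u)^{O(1)}$, then $\varphi_B(u)\asymp\varphi_1(u)$. As $u\to\infty$, reaching $O(k)$ base models requires $B\ge u^{\Omega(1)}$, and such weights suffice for equal sizes.

**Remark 5.7 (Scope).** The upper bound uses a common training feature distribution and unconstrained stage 1 coefficients. It does not cover the unit-ball constraint that Wilkins-Reeves et al. use by default. The lower bounds hold under any constraint on the coefficients. Our constants are large, and we make no empirical claims.

## 6 Conclusion and Future Work

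Unweighted pooling can match the best shared linear representation. The worst-case overhead in the number of models is of order $\sqrt{\log u/\log\log u}$, uniformly in the rank, and attaining it requires pools that overlap without being nested.

It remains open what happens when the stage 1 coefficients are bounded. Another open case is that of segment-dependent training feature distributions, where a pooled model averages the $f_s$ with weights that vary over the feature space.

## A Proof of Theorem 5.1(a) and Supporting Lemmas

We first analyze one round, assuming $N>2k$. Put $d=2k$. Let $V\in\mathbb R^{N\times d}$ contain the top $d$ orthonormal eigenvectors of $F^\top F$, and let $v_s$ be its rows. Put $F_\perp=F(I-VV^\top)$ and $\lambda=\lambda_{d+1}$. Then

$$\|F_\perp\|_{\rm op}^2=\lambda,\qquad \|F_\perp\|^2=\tau_{2k}\le\min\{\tau_k-k\lambda,\ N\lambda\}.\tag{2}$$

### A.1 Supporting Lemmas

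Without its negative term, the first lemma is a familiar type of structural bound (see Boutsidis et al., 2014). The negative term is what allows $\varepsilon=0$.

**Lemma A.1.** *Let $\Pi$ be the orthogonal projector onto $\mathcal U$. Suppose $W\in\mathbb R^{N\times d}$ has columns in $\mathcal U$ and $\|I-V^\top W\|^2\le k/8$. Then there is a subspace $\mathcal Z$ of dimension at most $k/2$ with*

$$\mathcal E_F(\mathcal U+\mathcal Z)\le\tau_{2k}+8\|F_\perp W\|^2-\tfrac12\|F_\perp\Pi\|^2 .$$

*Proof.* Split the SVD of $I-V^\top W$ as $\Delta_1+\Delta_2$, where $\Delta_1$ carries the singular values above $1/2$. Then $\operatorname{rank}\Delta_1\le k/2$ and $\|\Delta_2\|_{\rm op}\le1/2$. Let $\mathcal Z$ be the range of $V\Delta_1$ and put

$$W'=(W+V\Delta_1)(I-\Delta_2)^{-1}.$$

Then $V^\top W'=I$. Since $F_\perp V=0$, we also have $\|F_\perp W'\|\le2\|F_\perp W\|$.

The matrix $X=\Pi+W'V^\top(I-\Pi)$ has columns in $\mathcal U+\mathcal Z$, and $F(I-X)=G(I-\Pi)$, where

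$$G=F(I-W'V^\top)=F_\perp-F_\perp W'V^\top .$$

The two terms on the right have orthogonal row spaces, so $\|G\|^2=\tau_{2k}+\|F_\perp W'\|^2$. Moreover $\|G\Pi\|^2\ge\frac12\|F_\perp\Pi\|^2-\|F_\perp W'\|^2$. The claim follows from $\mathcal E_F(\mathcal U+\mathcal Z)\le\|G\|^2-\|G\Pi\|^2$. ∎

**Lemma A.2 (Sharing Digits).** *Let $q\ge2$ be a power of two and $r\le q^2/2$. Let $T_1,\dots,T_r\subseteq[N]$ be disjoint. Let $z_j$ be an integer vector supported on $T_j$, with entries in $[-q,q]$. There are $2q^2$ vectors in $\{0,1\}^N$ whose span contains, for each $j$, a vector $y_j$ that*

- *equals $z_j$ on $T_j$,*
- *has entries in $[-q,q]$ on $T_1\cup\dots\cup T_{j-1}$,*
- *vanishes elsewhere.*

*Proof.* Write $q^2=2^n$. Choose distinct sets $A_1,\dots,A_r\subseteq[n]$ of size at most $n/2$, in order of nondecreasing size. For $\xi\in\{\pm1\}^n$ let $\chi_A(\xi)=\prod_{a\in A}\xi_a$.

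For $s\in T_i$ choose a set $E_s\subseteq\{\pm1\}^{[n]\setminus A_i}$ of size $|z_i(s)|$. This is possible because $2^{n-|A_i|}\ge q$. Define an $N\times 2^n$ matrix by

$$X_{s,\xi}=\operatorname{sign}(z_i(s))\,\chi_{A_i}(\xi)\,\mathbf 1\{\xi|_{[n]\setminus A_i}\in E_s\}\qquad(s\in T_i),$$

with all other rows zero. Take the positive and negative parts of its columns, and put $y_j=2^{-|A_j|}X\chi_{A_j}$.

Let $s\in T_i$. Summing over the coordinates in $A_i$ shows that $y_j(s)=0$ unless $A_i\subseteq A_j$, which forces $i\le j$. If $i=j$, then $y_j(s)=z_j(s)$. If $i<j$, then $|y_j(s)|\le2^{|A_i|-|A_j|}|E_s|\le q$. ∎

The next lemma is the standard device of rotating before quantizing (see Suresh et al., 2017).

**Lemma A.3.** *Let $Y$ have $r$ columns and row norms at most $\beta_s$, and let $T>0$. There is an orthogonal matrix $O$ such that the entries of $YO$ exceeding $T\beta_s/\sqrt r$ in absolute value have squared sum at most $6\|Y\|^2/T^2$.*

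*Proof.* For Haar-distributed $O$, each entry of a rotated row $yO$ has fourth moment at most $3|y|^4/r^2$. The expected squared sum of its large entries is therefore at most $3|y|^4/(T^2\beta_s^2)\le3|y|^2/T^2$. Sum over the rows and apply Markov's inequality. ∎

### A.2 Levels and Atoms

Fix $t\ge16$ and put $L=\log(\omega t)$. Let $q_1\ge64$ be the least power of two with $q_1^4\log q_1\ge L$. Then $q_1^4\asymp L/\log L$ and $\log q_1\asymp\log L$. Define $q$ and $H$ as follows.

- If $B<q_1$, put $q=q_1$ and $H=q^4$.
- If $B\ge q_1$, let $q$ be the largest power of two at most $B$, and put $H=\lceil L/\log q\rceil$.

In both cases

$$q\ge64,\qquad 1\le H\le q^4,\qquad q^H\ge\omega t,\qquad \sqrt H\le C\varphi_B(\omega t).\tag{3}$$

Put $R=q^{15}$ and $\rho_h=R^{-h}$. For $0\le h<H$ define the level

$$I_h=\{s:\rho_{h+1}<|v_s|/\pi_s\le\rho_h\},$$

and let $I_H=\{s:|v_s|/\pi_s\le\rho_H\}$. These sets partition $[N]$. Since $\sum_s|v_s|^2=d$,

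$$\sum_{s\in I_0\cup\dots\cup I_h}\pi_s^2\le d/\rho_{h+1}^2\qquad(h<H).\tag{4}$$

Let $V_h$ be $V$ with the rows outside $I_h$ set to zero. The *atoms* are the nonzero terms $\sigma_ja_jb_j^\top$ in the SVDs of $V_0,\dots,V_{H-1}$. There are at most $d$ per level. All the $a_j$ are orthonormal, and the $b_j$ are orthonormal within each level. Also $V^\top a_j=\sigma_jb_j$, $\sigma_j\le1$ and $\sum_j\sigma_j^2\le d$.

Discard the atoms with $\sigma_j<q^{-3}$. Their sum has squared norm at most $dHq^{-6}\le d/q^2$.

**Lemma A.4 (Encoding Atoms).** *Let $m\ge d\sqrt H$, and let $J$ be a set of at most $m$ retained atoms. There is a family of at most $360m$ $B$-pools whose pool space has a projector $\Pi$ satisfying*

$$\sum_{j\in J}|(I-\Pi)a_j|^2\le dq^{-6}.$$

*Proof.* Let $Y_h$ have as columns the $r_h$ vectors $a_j$ with $j\in J$ in level $h$. Ignore levels with $r_h=0$. Since $a_j=V_hb_j/\sigma_j$, row $s$ of $Y_h$ has norm at most $q^3\pi_s\rho_h$. The sum to be bounded is unchanged when $Y_h$ is replaced by $Y_hO_h$ with $O_h$ orthogonal. We approximate these rotated columns in three steps.

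*Truncation.* Apply Lemma A.3 with $T=q^6$ and delete the large entries. The total squared error is at most $6dHq^{-12}\le6dq^{-8}$. The remaining entries in row $s$ are bounded by $\pi_s\theta_h$, where $\theta_h=q^9\rho_h/\sqrt{r_h}$.

*Rounding.* Round each column toward zero to the form $\theta_hR^{-2}Dz$, where $z$ is an integer vector supported on $I_h$ with entries bounded by $R^2$. By (4), the squared error in level $h$ is at most

$$r_h\theta_h^2R^{-4}\,d/\rho_{h+1}^2=dq^{18}/R^2=dq^{-12}.$$

The total is at most $dq^{-8}$.

*Encoding.* Since $R^2=q^{30}$, we can write $z=\sum_{i=0}^{29}q^iz^{(i)}$, where the $z^{(i)}$ are integer vectors supported on $I_h$ with entries in $[-q,q]$. If $B\ge q_1$, take the positive and negative parts of all these digits. This uses at most $60m$ pools and adds no error.

Otherwise $H=q^4$ and $m\ge dq^2$. Treat even and odd levels separately. List the columns by increasing level and deal them cyclically into $\lceil2m/q^2\rceil\ge d$ bundles. Each bundle has at most $q^2/2$ columns, all from distinct levels. Apply Lemma A.2 to each bundle and each digit position, in order of increasing level. The number of pools is at most

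$$2\cdot\lceil2m/q^2\rceil\cdot30\cdot2q^2\le360m .$$

For each $z$ of level $h$, the span of these pools contains a vector that differs from $z$ only on levels at most $h-2$. There its entries are bounded by $\sum_{i=0}^{29}q^{i+1}\le2R^2$. By (4), the additional squared error for the columns of level $h$ is at most

$$4r_h\theta_h^2\,d/\rho_{h-1}^2=4dq^{-12},$$

and it is zero for $h\le1$. The total is at most $4dq^{-8}$.

The three errors combine to at most $(\sqrt6+1+2)^2dq^{-8}\le dq^{-6}$. ∎

### A.3 One Round

**Lemma A.5 (Halving the Rank).** *For every $F$, $k\ge1$ and $t\ge16$, there are a family of at most $Ck\varphi_B(\omega t)$ $B$-pools and a subspace $\mathcal Z$ of dimension at most $k/2$ such that*

$$\mathcal E_F(\mathcal U+\mathcal Z)\le\Big(1+\frac1{2t}\Big)\tau_k .$$

*If $t\ge N/k$, the right side can be replaced by $\tau_k$.*

*Proof.* If $N\le2k$, use all singletons. Otherwise use the notation above.

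*Sampling the atoms.* Put $\kappa=1/32$ and $m=\lceil d\sqrt H/\kappa\rceil$. For retained atoms let $p_j=\min\{1,\sigma_j/\kappa\}$, as in atomic sparsification (Wang et al., 2018). By Cauchy–Schwarz, $\sum_jp_j\le m$. Form $J_1$ by including each atom independently with probability $p_j$, and put

$$W_1=\sum_{j\in J_1}\frac{\sigma_j}{p_j}a_jb_j^\top .$$

Let $J_0$ contain the $m$ retained atoms with the largest $|F_\perp a_j|$, or all of them if there are fewer. Then

$$\Gamma:=\sum_{j\in J_0}|F_\perp a_j|^2\ \ge\ \sum_jp_j|F_\perp a_j|^2 .\tag{5}$$

*Rounding the remainder.* Apply Lemma A.3 to $V_H$ with $T=q$, obtaining $O$, and delete the large entries of $V_HO$. The squared error is at most $6d/q^2$. The remaining entries of row $s$ are bounded by $\pi_s\theta$, where $\theta=q\rho_H/\sqrt d$. Round them independently and without bias to $\{0,\pm\pi_s\theta\}$, and multiply by $O^\top$. Call the result $W_2$.

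The columns of $W_2$ lie in the pool space of at most $2d$ ordinary pools. Its rows are independent, and by (3) each has total variance at most $\omega^2q^2\rho_H^2\le1/(q^2t)$.

*Variance bounds.* Put $W_0=W_1+W_2$ and $\Xi=W_0-\mathbb EW_0$. The discarded atoms and deleted entries give $\|\mathbb EW_0-V\|^2\le7d/q^2$. The coefficient of atom $j$ has variance $(1/p_j-1)\sigma_j^2\le\kappa^2p_j$. Independence, (5) and $|V^\top a_j|=\sigma_j$ give

$$\mathbb E\|F_\perp\Xi\|^2\le\kappa^2\Gamma+\frac{\tau_{2k}}{q^2t},\qquad \mathbb E\|V^\top\Xi\|^2\le\kappa^2d+\frac d{q^2t}\le2\kappa^2d .$$

By Markov's inequality, with probability at least $1/4$ we have

$$|J_1|\le4m,\qquad\|F_\perp\Xi\|^2\le4\kappa^2\Gamma+\frac{4\tau_{2k}}{q^2t},\qquad\|V^\top\Xi\|^2\le8\kappa^2d .$$

Fix such an outcome.

*The pools.* Take the pools for $W_2$ together with those that Lemma A.4 gives for $J_0\cup J_1$, with $5m$ in place of $m$. There are $O(k\sqrt H)$ of them, as required by (3). Let $\Pi$ project onto their pool space and put $W=\Pi W_0$.

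We have $\sigma_j/p_j\le1$, and the $b_j$ are orthonormal within each level. Hence the matrix with rows $(\sigma_j/p_j)b_j^\top$, $j\in J_1$, has operator norm at most $\sqrt H$. It follows that

$$\|W-W_0\|^2=\|(I-\Pi)W_1\|^2\le Hdq^{-6}\le d/q^2 .$$

Thus $W=V+\Xi+\Delta$ with $\|\Delta\|^2\le16d/q^2$. Consequently

$$\|I-V^\top W\|^2\le16\kappa^2d+32d/q^2\le k/8$$

and

$$8\|F_\perp W\|^2\le16\|F_\perp\Xi\|^2+16\lambda\|\Delta\|^2\le\frac\Gamma{16}+\frac{\tau_{2k}}{2t}+\frac{k\lambda}8 .$$

*The gain.* The $a_j$ with $j\in J_0$ are orthonormal, so Lemma A.4 gives $\sqrt\Gamma\le\|F_\perp\Pi\|+\sqrt{\lambda dq^{-6}}$. Therefore

$$\tfrac12\|F_\perp\Pi\|^2\ge\Gamma/4-k\lambda q^{-6}.$$

Lemma A.1 and (2) now yield

$$\mathcal E_F(\mathcal U+\mathcal Z)\le\tau_{2k}+\frac{k\lambda}2+\frac{\tau_{2k}}{2t}\le\tau_k-\frac{k\lambda}2+\frac{\tau_{2k}}{2t}.$$

The two claims follow from $\tau_{2k}\le\tau_k$ and $\tau_{2k}\le N\lambda$, respectively. ∎

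### A.4 Proof of Theorem 5.1(a)

Put $F_0=F$, $k_j=\lfloor k/2^j\rfloor$ and $t_j=2^{j+1}u$. While $k_j\ge1$, apply Lemma A.5 to $(F_j,k_j,t_j)$, obtaining $\mathcal U_j$ and $\mathcal Z_j$. Obtain $F_{j+1}$ by projecting the columns of $F_j$ onto the orthogonal complement of $F_j\mathcal U_j$. Since $\dim\mathcal Z_j\le k_{j+1}$,

$$\tau_{k_{j+1}}(F_{j+1})\le\mathcal E_{F_{j+1}}(\mathcal Z_j)=\mathcal E_{F_j}(\mathcal U_j+\mathcal Z_j)\le\Big(1+\frac1{2t_j}\Big)\tau_{k_j}(F_j).$$

At the first $j$ with $k_j=0$ we have $\tau_0(F_j)=\mathcal E_F(\mathcal U_0+\dots+\mathcal U_{j-1})$.

If $u\ge N/k$, then $t_j\ge N/k_j$ in every round, and all the factors can be replaced by $1$. Otherwise $u\ge1/\varepsilon$, and their product is at most $e^{1/(2u)}\le1+\varepsilon$. This proves (1).

Finally, $\varphi_B(at)\le\sqrt{1+\log a}\;\varphi_B(t)$ for $a\ge1$. The number of pools is therefore at most

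$$C\sum_{j\ge0}k2^{-j}\sqrt{j+2}\;\varphi_B(\omega u)=O(k\varphi_B(\omega u)).\qquad∎$$

## B Proofs of the Lower Bounds and Supporting Lemmas

Throughout this appendix $D=I$. We use four standard Gaussian facts (Ledoux and Talagrand, 1991; Davidson and Szarek, 2001).

- **(G1)** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/(2K^2)}$.
- **(G2)** An $n\times k$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt k$. For $n\ge k$, its least singular value is below $\sqrt n-\sqrt k-a$ with probability at most $e^{-a^2/2}$.
- **(G3)** The largest absolute value among $n\ge2$ centered Gaussians of variance at most $1$ has $L^4$ norm at most $C\sqrt{\log n}$.
- **(G4)** (Dual Sudakov inequality.) For any norm $\|\cdot\|_*$, a Euclidean ball of radius $a$ is covered by at most $\exp(Ca^2(\mathbb E\|g\|_*)^2/\delta^2)$ balls of $\|\cdot\|_*$-radius $\delta$, where $g$ is standard Gaussian.

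### B.1 Supporting Lemmas

The first lemma reduces the problem to finding a matrix that is poorly aligned with every pool space.

**Lemma B.1.** *Let $A\in\mathbb R^{N_0\times k}$ satisfy $A^\top A\succeq I/4$, and let $F^\top F=I+HAA^\top$. Suppose that $k\le M\le k\sqrt{H/(8K+8)}$ for some $K>0$. If $\dim\mathcal U\le M$ and the projector onto $\mathcal U$ satisfies $\|\Pi A\|^2\le KM/H$, then*

$$\mathcal E_F(\mathcal U)>(1+k/N_0)\,\tau_k(F).$$

*Proof.* We have $\tau_k=N_0-k$. Put $\Phi=A^\top\Pi A$. In an orthonormal basis adapted to $\mathcal U\oplus\mathcal U^\perp$, the error $\mathcal E_F(\mathcal U)$ is the trace of the Schur complement of the first block of $F^\top F$. The Woodbury identity gives

$$\mathcal E_F(\mathcal U)=N_0-\dim\mathcal U+\operatorname{tr}\big[(A^\top A-\Phi)(\Phi+I/H)^{-1}\big].$$

Now $\operatorname{tr}[\Phi(\Phi+I/H)^{-1}]\le k$, and $\operatorname{tr}X^{-1}\ge k^2/\operatorname{tr}X$ for positive definite $k\times k$ matrices $X$. Hence

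$$\mathcal E_F(\mathcal U)-\tau_k\ge\frac{k^2}{4(\operatorname{tr}\Phi+k/H)}-M\ge\frac{k^2H}{4(K+1)M}-M\ge M\ge k .$$

Since $\tau_k<N_0$, the claim follows. ∎

For the next three lemmas, let $H$ be an integer exceeding a sufficiently large universal constant, and let $k\le M\le k\sqrt H$. Let $\nu$ be the least integer with $8^\nu\ge BH$, and put

$$R=8^{6\nu},\qquad\delta=\sqrt k/H^2,\qquad\rho=H\sqrt k .$$

For a finite set $\mathcal C\subset\mathbb R^k$ containing $0$, and $g\sim N(0,I_k)$, define

$$\psi_{\mathcal C}(g)=\max_{z\in\mathcal C}\big(2\langle z,g\rangle-|z|^2\big)=|g|^2-\operatorname{dist}(g,\mathcal C)^2,\qquad\gamma(\mathcal C)=\mathbb E\psi_{\mathcal C}(g).$$

Thus $\gamma(\mathcal C)$ is the variance removed by quantizing $g$ with $\mathcal C$. We also use the error term

$$\zeta(g)=2\delta|g|+4|g|^4/\rho^2,\qquad\mathbb E\zeta(g)\le14k/H^2 .$$

A *codebook* is a set $\{G^\top x:x\in\{0,\dots,B\}^M\}$, where $G\in\mathbb R^{M\times k}$ is arbitrary.

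**Lemma B.2.** *For every finite $\mathcal C\ni0$ there are $r\in[\delta,\rho]$ and a nonempty $\mathcal N\subseteq\mathcal C$, with all pairwise distances in $[r,6r]$, such that*

$$\gamma(\mathcal C)\le C\log|\mathcal N|+14k/H^2 .$$

*Proof.* Let $e^\Delta$ be the largest size of such a set, over all $r\in[\delta,\rho]$. Put $r_j=2^j\delta$. Let $\mathcal N_j$ be a maximal $r_j$-separated subset of $\mathcal C$ containing $0$.

For $z\in\mathcal C$ with $|z|\le\rho$, let $m=m(z)\ge0$ be least with $|z|\le r_m$. Put $z_m=0$. For $j<m$ let $z_j$ be a point of $\mathcal N_j$ nearest to $z$. Then $|z-z_j|\le r_j$ and $|z_j-z_{j+1}|\le3r_j$.

Since $r_j\le\rho$ for $j<m$, there are at most $e^\Delta$ choices of $z_j$ given $z_{j+1}$. For fixed $m$, the increment $z_j-z_{j+1}$ therefore takes at most $e^{\Delta(m-j)}$ values. Put

$$Y_m=r_m^{-1}\max_{z:\,m(z)=m}|\langle z_0,g\rangle|,$$

with $Y_m=0$ if there is no such $z$. If $\Delta=0$, all chains stay at $0$, so $Y_m=0$. Otherwise $\Delta\ge\log2$, and (G3) gives

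$$\|Y_m\|_{L^4}\le C\sum_{j<m}2^{j-m}\sqrt{\Delta(m-j)}\le C'\sqrt\Delta .$$

We now bound $2\langle z,g\rangle-|z|^2$ in three cases.

- If $|z|\le\delta$, it is at most $2\delta|g|$.
- If $|z|>\rho$, it is positive only when $|g|>\rho/2$, and then it is at most $|g|^2\le4|g|^4/\rho^2$.
- Otherwise $m=m(z)\ge1$ and $|z|>r_m/2$, so it is at most $2\delta|g|+(2r_mY_m-r_m^2/4)_+$.

The last positive part vanishes unless $Y_m>r_m/8$. It is therefore at most $\min\{2r_mY_m,\,2^{10}Y_m^4/r_m^2\}$. Taking expectations and summing two geometric series,

$$\gamma(\mathcal C)\le\mathbb E\zeta(g)+C\sum_m\min\{r_m\sqrt\Delta,\ \Delta^2/r_m^2\}\le14k/H^2+C'\Delta.\qquad∎$$

**Lemma B.3 (One Codebook at Many Scales).** *Every codebook satisfies*

$$\sum_{\ell=1}^H\gamma(R^\ell\mathcal C)\le CM .$$

*Proof.* Apply Lemma B.2 to each $R^\ell\mathcal C$ and rescale. This gives sets $\mathcal N_\ell\subseteq\mathcal C$ with pairwise distances in $[t_\ell,6t_\ell]$, where

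$$t_\ell/t_{\ell+1}\ge R\delta/\rho=R/H^3\ge8^\nu .$$

Consider the sums

$$\sum_{\ell=1}^H\sum_{a=0}^{\nu-1}8^ay_{\ell,a},\qquad y_{\ell,a}\in\mathcal N_\ell .$$

Listed in decreasing order, the scales $8^at_\ell$ drop by a factor of at least $8$ at each step. Take two different choices of $(y_{\ell,a})$, and let $r$ be the largest scale at which they differ. That term changes the sum by at least $r$. The later terms together change it by at most $6r/7$. So all the sums are distinct.

Each sum equals $G^\top y$ for an integer vector $y$ with $0\le y_i<BH8^\nu\le64^\nu$. Thus

$$\prod_\ell|\mathcal N_\ell|^\nu\le64^{\nu M},$$

and $\sum_\ell\log|\mathcal N_\ell|\le M\log64$. The additive errors from Lemma B.2 total $14k/H\le14M$. ∎

The pools may depend on the instance, so we need a version of this bound that holds on one sample for all codebooks at once.

**Lemma B.4.** *Let $n\ge k(BH)^{12}$, and let $g_1,\dots,g_n$ be independent $N(0,I_k)$ vectors. With probability at least $1-1/(8H)$, every codebook satisfies*

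$$\frac1n\sum_i\psi_{\mathcal C}(g_i)\le\gamma(\mathcal C)+\frac{2k}H+\frac1n\sum_i\zeta(g_i).$$

*Proof.* Fix $G$ and let $\mathcal X=\{x\in\{0,\dots,B\}^M:|G^\top x|\le\rho\}$.

*A spanning set.* We claim that some $2M\times M$ matrix $T$ with rows in $\mathcal X$ represents every $x\in\mathcal X$ as $x=T^\top\alpha$ with $|\alpha|\le1$. This is a volumetric spanner (Hazan and Karnin, 2016), and we recall the exchange argument (see Bhaskara et al., 2023).

The case $\mathcal X=\{0\}$ is trivial. Otherwise choose the rows $x_j$, with repetition allowed, to maximize the determinant of $\Sigma=T^\top T$ on $\operatorname{span}\mathcal X$. The numbers $x_j^\top\Sigma^{-1}x_j$ sum to at most $M$, so one of them is at most $1/2$. Replacing that row by $x$ multiplies the determinant by at least $\frac12(1+x^\top\Sigma^{-1}x)$. Hence $x^\top\Sigma^{-1}x\le1$, and $\alpha=(T^\top)^+x$ works.

*A finite family of approximations.* We have $\|TG\|\le\rho\sqrt{2M}$. By (G2) and (G4), the Frobenius ball of this radius has a fixed $\delta$-net in operator norm, of size at most $\exp(CM^2H^6)$. Choose a net point $G'$ within $\delta$ of $TG$.

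Let $\mathcal D$ consist of the vectors $G'^\top\alpha$ of norm at most $2\rho$, where $\alpha$ ranges over

$$\alpha=(T^\top)^+x,\qquad x\in\{0,\dots,B\}^M\cap\operatorname{range}T^\top,\qquad|\alpha|\le1 .$$

The set $\mathcal D$ contains $0$ and depends only on $(T,G')$. The number of possible sets is at most

$$(B+1)^{2M^2}\exp(CM^2H^6)\le\exp(C'k^2BH^7).$$

For each such $x$ we have $G^\top x=(TG)^\top\alpha$. So every point of $\mathcal D$ is within $\delta$ of $\mathcal C$, and every point of $\mathcal C$ of norm at most $\rho$ is within $\delta$ of $\mathcal D$.

Both sets are within distance $|g|$ of $g$. If $|g|\le\rho/2$, the point of $\mathcal C$ nearest to $g$ has norm at most $\rho$. If $|g|>\rho/2$, then $\psi_{\mathcal C}(g)\le4|g|^4/\rho^2$. It follows that

$$\psi_{\mathcal C}\le\psi_{\mathcal D}+\zeta,\qquad\psi_{\mathcal D}(g)\le\psi_{\mathcal C}(g)+2\delta|g|.\tag{6}$$

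*Concentration.* Each $\psi_{\mathcal D}$ is $4\rho$-Lipschitz. By (G1), its sample mean exceeds $\gamma(\mathcal D)+k/H$ with probability at most

$$\exp\big(-nk/(32H^4)\big)\le\exp(-k^2B^{12}H^8/32).$$

For large $H$, the union bound over $\mathcal D$ is at most $1/(8H)$. By (6), $\gamma(\mathcal D)\le\gamma(\mathcal C)+2k/H^2$, and the first inequality in (6) completes the proof. ∎

### B.2 Proof of Theorem 5.1(b)

*The instance.* Let $A$ have $H$ blocks of rows. Block $\ell$ consists of $n_\ell=kR^{2\ell}$ rows $g_i^\top/\sqrt{Hn_\ell}$, with the $g_i$ independent standard Gaussian vectors. The number of rows satisfies

$$N_0\le2k(8BH)^{12H}.\tag{7}$$

The following three events hold simultaneously with positive probability.

1. The conclusion of Lemma B.4 holds in every block. This fails with probability at most $1/8$.
2. The block averages of $\zeta(g_i)$ sum to at most $56k/H$. By Markov's inequality, this fails with probability at most $1/4$.
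3. $A^\top A\succeq I/4$. By (G2) applied to each block, this fails with probability at most $\sum_\ell e^{-n_\ell/32}\le1/8$.

Fix such an $A$.

*Every pool space is poorly aligned with $A$.* Let $S\in\{0,\dots,B\}^{N_0\times M}$ be arbitrary, and let $\Pi$ project onto its range. Write $\Pi A=SG$, and let $\mathcal C$ be the codebook generated by $\sqrt{Hk}\,G$. Every row of $\Pi A$ in block $\ell$ lies in $(Hn_\ell)^{-1/2}R^\ell\mathcal C$. Therefore

$$\|\Pi A\|^2=2\langle\Pi A,A\rangle-\|\Pi A\|^2\le\frac1H\sum_{\ell=1}^H\frac1{n_\ell}\sum_{i\in\text{block }\ell}\psi_{R^\ell\mathcal C}(g_i).$$

By the first two events and Lemma B.3, the right side is at most $(CM+2k+56k/H)/H\le KM/H$, for a universal constant $K$.

Carry out this construction with $M=\lfloor k\sqrt{H/(8K+8)}\rfloor$, which is at least $k$ for large $H$. Lemma B.1 gives an $F$ for which every family of at most $M$ pools has error greater than $(1+k/N_0)\tau_k$.

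Adding segments with $f_s=0$ changes neither $\tau_k$ nor the spans that base models can attain. So $M$ pools cannot achieve (1) whenever

$$N_0/k\le\min\{1/\varepsilon,N/k\}=u-16.\tag{8}$$

*Choice of $H$.* If $\varphi_B(u)$ exceeds a sufficiently large constant, take

$$H=\left\lfloor\frac{\log u}{80\log(B\log u)}\right\rfloor .$$

Then $H$ is large, and (7) gives $N_0/k\le2\sqrt u\le u-16$. Moreover $M\ge ck\varphi_B(u)$, as required.

Otherwise $\varphi_B(u)$ is bounded. Any $F$ of rank $k$ has $\tau_k=0$ and needs at least $k\ge ck\varphi_B(u)$ pools. ∎

### B.3 Proof of Proposition 5.2

Let $a$ be the unit vector with $4^\ell$ entries equal to $2^{-\ell}/\sqrt H$, for each $\ell=1,\dots,H$. Put $A=I_k\otimes a$. Then $A^\top A=I$ and $N_0\le2k4^H$. Any $t$ entries of $a$ sum to at most

$$H^{-1/2}\sum_\ell\min\{2^\ell,t2^{-\ell}\}\le4\sqrt{t/H}.$$

Hence $|A^\top\mathbf 1_T|^2\le16|T|/H$ for every set $T$.

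Given at most $M$ pairwise disjoint or nested sets, remove from each the union of the members it properly contains. This yields at most $M$ disjoint sets whose indicators have the same span. Thus $\|\Pi A\|^2\le16M/H$.

For large $u$, take $H=\lfloor\frac12\log_4u\rfloor$, so that (8) holds. Apply Lemma B.1 with $K=16$ and $M=\lfloor k\sqrt{H/136}\rfloor$, and add zero segments as before. For bounded $u$, use a matrix of rank $k$. ∎

## C Proof of Corollary 5.4

In an orthonormal basis of $\mathcal F$, the separate least squares fits form the matrix $\widetilde F=F+\Xi$, where $\Xi$ is $p\times N$ with independent $N(0,\sigma^2/n)$ entries. Because the design is common, a pooled fit is the average of the corresponding columns of $\widetilde F$. Stage 1 projects each column of $\widetilde F$ onto the span of the pooled fits.

Apply Theorem 5.1(a) to $\widetilde F$ with $B=1$ and $\varepsilon=0$. This gives $M\le Ck\varphi$ subsets. The resulting matrix $\widehat F$ has rank at most $M$, and

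$$\|\widetilde F-\widehat F\|^2\le\tau_k(\widetilde F)\le\|\widetilde F-F_{(k)}\|^2,$$

where $F_{(k)}$ is a best rank-$k$ approximation of $F$.

The rest is the standard argument for rank-constrained regression. Put $x=\|\widehat F-F\|$, $a=\sqrt{\tau_k(F)}$ and $b=\sqrt{M+k}\,\|\Xi\|_{\rm op}$. Expanding the squares and using $\operatorname{rank}(\widehat F-F_{(k)})\le M+k$ gives

$$x^2\le a^2+2\langle\Xi,\widehat F-F_{(k)}\rangle\le a^2+2b(x+a).$$

Thus $x\le a+2b$ and $x^2\le2a^2+8b^2$. By (G1) and (G2), with probability at least $1-\delta$,

$$\|\Xi\|_{\rm op}\le\frac\sigma{\sqrt n}\Big(\sqrt p+\sqrt N+\sqrt{2\log(1/\delta)}\Big).$$

Dividing by $N$ proves the first claim. Under local covariate shift with importance weights $w_s\le\eta$, the excess test risk in segment $s$ is

$$\int(\widehat f_s-f_s)^2w_s\,d\mu\le\eta\,\|\widehat f_s-f_s\|_{L^2(\mu)}^2,$$

which proves the second. ∎
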